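# On the smoothed complexity of computing local minimizers in unconstrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Regularization methods based on $p$-th order Taylor models have worst-case evaluation complexity $O(\epsilon^{-(p+1)/p})$. We show that the polynomial dependence on $1/\epsilon$ can be avoided when the linear term of the objective function is perturbed by a Gaussian vector with known standard deviation $\omega$. We assume that the derivative of order $p\in\{2,3\}$ is Lipschitz continuous, with known constant $L$, and that an expected initial optimality gap $\Delta$ is finite. With probability at least $1-\delta$, a randomized algorithm that sees only the perturbed function finds a point from which Newton's method converges quadratically to a nondegenerate local minimizer of that function. Its expected numbers of evaluations and of real arithmetic operations are polynomial in $n$, $L$, $\Delta$, $1/\omega$, and $1/\delta$. In particular, local minimizers of the quartic subproblems of third-order methods can be computed in smoothed polynomial time. We also give an example on which, under the same perturbation model, the regularization algorithms of Birgin, Gardenghi, Martínez, and Santos with exact Newton steps need exponentially many iterations in $n$ to reach an exponentially small tolerance.

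**Keywords** Unconstrained minimization · Smoothed analysis · Third-order models · Regularization · Complexity

## 1 Introduction

Cubic regularization of Newton's method finds a point with gradient norm at most $\epsilon$ in $O(\epsilon^{-3/2})$ evaluations [10,18]. With models of order $p$, the bound becomes $O(\epsilon^{-(p+1)/p})$ [7], and no dimension-free method does better in the worst case [9].

Birgin, Gardenghi, Martínez, and Santos [6] implemented the cases $p=2$ and $p=3$. Their work raises two questions. The first concerns the distance between theory and practice. With $\epsilon=10^{-8}$, none of their 70 runs on classical test problems took more than 257 iterations, and all but four reached the tolerance. Is high accuracy inexpensive on typical problems, in a sense that can be proved? The second is the question with which [6] ends. Can the regularized subproblem, which for $p=3$ is a nonconvex quartic polynomial, be minimized efficiently?

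Subproblem solvers and tractable substitutes have been proposed since then [1,11]. He and Zhang [14] attain the exponent $4/3$, up to logarithms, without tensor subproblems, and the asymptotic form of the bounds is refined in [13]. For general nonconvex functions, the guarantees remain polynomial in $1/\epsilon$. Moreover, it is NP-hard to decide whether a given point is a local minimizer of a quartic [16], or whether a quartic has one [2].

The classical explanation of fast convergence is Sard's theorem: for almost every $b$, all stationary points of $f(x)-\langle b,x\rangle$ are nondegenerate (see [21]). However, its quantitative versions [22] have constants that are exponential in the dimension $n$. The example of Sect. 5.2 shows that this is unavoidable, and that regularization methods may be led to the nearly degenerate points.

In this work we answer both questions in the sense of smoothed analysis [20]. The function $f$ and the initial point are arbitrary, and only the linear term is random. Suppose that the $p$-th derivative is $L$-Lipschitz, that $b$ is Gaussian with covariance $\omega^2I$, and that the expected gap $\Delta$ of Assumption A2 is finite. Let

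$$\Theta\stackrel{\rm def}{=}\Delta L^{1/p}\left(\frac{\sqrt n}{\omega}\right)^{(p+1)/p}.\tag{1}$$

This is the order of the bound of [7] for the tolerance $\omega/\sqrt n$. With probability at least $1-\delta$, our algorithm reaches the region of quadratic convergence of a nondegenerate local minimizer of the perturbed function. The expected number of evaluations is

$$O\big((1+\Theta)^4\delta^{-3}\big)\ \text{ if } p=2,\qquad O\big(n^3(1+\Theta)^3\delta^{-2}\big)\ \text{ if } p=3.\tag{2}$$

Accuracy $\epsilon$ then costs $O(\log\log(1/\epsilon))$ further evaluations, and the arithmetic cost is also polynomial. We know of no earlier smoothed bound for local minimization of general smooth nonconvex functions that is polynomial in both $n$ and $\log(1/\epsilon)$.

The algorithm moves the linear term along a random walk that ends at the given problem, and descends after each move. At a nearly degenerate point, a move of size $\tau$ allows a decrease of order $\tau^{(p+1)/p}$. The expected total decrease, however, stays bounded over a number of moves of order $\tau^{-2}$. Hence nearly degenerate points are rarely visited. Choosing the length of the walk at random transfers this conclusion to its last point.

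Several ingredients have precedents. Random homotopies find complex zeros of polynomial systems in [5,8]. Random linear terms isolate global optima of discrete problems in [4]. Our accounting of decreases resembles the analysis of perturbed leaders in online learning [12,15]. The idea that the Hessian controls the third derivative unless descent is available appears in [14], with antecedents in [3,17].

The algorithm is stated in Sect. 2 and analyzed in Sect. 3. Section 4 gives a variant for a known perturbation. Section 5 applies the results to the subproblems of [6] and proves the lower bound for its algorithms. Section 6 collects limitations and open questions.

**Notation** $\|\cdot\|$ is the Euclidean norm or the induced norm of a multilinear form. If $H$ is positive definite, $\|s\|_H=\langle Hs,s\rangle^{1/2}$. An *evaluation* returns the value and the derivatives up to order $p$ at one point. An *operation* is an exact real arithmetic operation, a comparison, a square root, or the drawing of a Gaussian or uniform random number.

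## 2 Model algorithm

Fix $f:\mathbb R^n\to\mathbb R$ and $x^0\in\mathbb R^n$. For a *tilt* $a\in\mathbb R^n$, write $f_a(x)=f(x)-\langle a,x\rangle$. We consider the problem

$$\underset{x\in\mathbb R^n}{\text{Minimize}}\ f_b(x),\qquad b\sim\mathcal N(0,\omega^2I).\tag{3}$$

The algorithm evaluates $f_b$ and does not know $b$. An evaluation of $f_b$ also provides one of $f_{b+w}$ for every known $w$. For $p\in\{2,3\}$, the regularized model of the increment of $f_a$ is

$$m_a(x,s)\stackrel{\rm def}{=}\sum_{j=1}^p\frac1{j!}D^jf_a(x)[s]^j+\frac{L}{(p+1)!}\|s\|^{p+1}.\tag{4}$$

Given a move size $\tau>0$, define

$$r=\Big(\frac{\tau}{3L}\Big)^{1/p},\qquad\lambda=Lr^{p-1},\qquad\rho=r\sqrt\lambda,\qquad\vartheta=\frac{\rho^2}{48K^2},\tag{5}$$

where $K=1$ if $p=2$ and $K=18n^{3/2}$ if $p=3$. Note that

$$\rho^2=\lambda r^2=Lr^{p+1}=\tau r/3.\tag{6}$$

Let $H=\nabla^2f(x)$. We call $x$ *regular* if $H-\lambda I$ is positive definite, and *flat* otherwise. The finite set $S_a(x)$ of trial steps is defined as follows.

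- If $x$ is flat, then $S_a(x)=\{rv,-rv\}$. Here $v$ is a unit vector, computed from $H$ alone, with $\langle Hv,v\rangle\le\lambda$.
- If $x$ is regular, then $S_a(x)$ contains the Newton step $d=-H^{-1}\nabla f_a(x)$, shortened to $H$-norm $\rho/(4K)$ if it is longer. For $p=3$, it also contains all the vectors
$$\frac\rho3(\pm u_i\pm u_j\pm u_k),\qquad 1\le i,j,k\le n,\tag{7}$$
where $u_1,\dots,u_n$ is an $H$-orthonormal basis.

All choices, including ties, are made by fixed deterministic rules.

**Algorithm 2.1: Descent with a fixed tilt**

**Input.** A point $x$ and the function $f_a$.

**Step 1.** Let $s$ minimize $m_a(x,\cdot)$ over $S_a(x)$.

**Step 2.** If $m_a(x,s)\le-\vartheta$, set $x\leftarrow x+s$, evaluate at $x$, and go to Step 1.

**Step 3.** If $f_a(x^0)<f_a(x)$, set $x\leftarrow x^0$ and go to Step 1. Otherwise, return $x$.

**Algorithm 2.2: Descent along a random walk of tilts**

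**Input.** $x^0$, $p$, $L$, $\omega$, and an integer $N\ge1$. Set $\tau=\omega/\sqrt{nN}$, compute (5), and evaluate at $x^0$.

**Step 1.** Draw $T$ uniformly from $\{0,\dots,N-1\}$, and independent standard Gaussian vectors $\xi_1,\dots,\xi_T$. Set $w^t=\tau(\xi_{t+1}+\dots+\xi_T)$ for $0\le t\le T$, so that $w^T=0$.

**Step 2.** For $t=0,\dots,T$, let $x^{t+1}$ be the output of Algorithm 2.1 for $x^t$ and $f_{b+w^t}$.

**Step 3.** If $x^{T+1}$ is regular, return it. Otherwise, declare failure.

An attempted Cholesky factorization of $H-\lambda I$ decides whether $x$ is regular, and provides $v$ if it is not. The Cholesky factor of $H$ provides $d$ and the vectors $u_i$. For $p=3$, writing $D^3f(x)$ in this basis takes $O(n^4)$ operations. Thus each execution of Step 1 of Algorithm 2.1 takes $O(n^{p+1})$ operations, and no iterative subproblem solver is involved.

## 3 Well-definiteness and complexity results

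**Assumption A1** The function $f$ is $p$ times continuously differentiable, where $p\in\{2,3\}$, and $D^pf$ is Lipschitz continuous with constant $L>0$.

By Taylor's theorem, A1 implies

$$f_a(x+s)-f_a(x)\le m_a(x,s).\tag{8}$$

**Assumption A2** Let $\Gamma(a)=f_a(x^0)-\inf f_a$. Then $\Delta\stackrel{\rm def}{=}\mathbb E\,\Gamma(3b)$ is finite.

Assumption A2 replaces the usual lower bound on the objective function. It holds, for example, if $f$ grows at least quadratically. The function $\Gamma$ is nonnegative, and it is convex because it is a supremum of affine functions. Under A2 it is finite almost everywhere, hence everywhere. Since $3b$ can be written as a sum of independent centered Gaussian vectors, Jensen's inequality gives

$$\mathbb E\,\Gamma(B)\le\Delta\quad\text{whenever }B\sim\mathcal N(0,\varsigma I)\text{ with }\varsigma\le9\omega^2.\tag{9}$$

**Lemma 1** *Under A1 and A2, Algorithm 2.1 terminates. If it decreases $f_a$ by a total of $G$, it uses at most $G/\vartheta$ evaluations and executes Step 1 at most $G/\vartheta+2$ times. Its output $x$ satisfies $f_a(x)\le f_a(x^0)$ and*

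$$m_a(x,s)>-\vartheta\quad\text{for all }s\in S_a(x).\tag{10}$$

*Proof* The function $f_a$ is bounded below. By (8), each move at Step 2 decreases it by at least $\vartheta$. A return to $x^0$ also decreases it, needs no new evaluation, and can happen only once. The properties of the output are the conditions under which the algorithm stops. □

The next lemma shows that a regular output solves the problem.

**Lemma 2** *Under A1 and A2, suppose that Algorithm 2.1 returns a regular point $x$. Then the Newton iterates $y^0=x,y^1,\dots$ for $f_a$ are well defined and converge to a point $x^*$ such that*

$$\nabla f_a(x^*)=0,\qquad\nabla^2f_a(x^*)\succeq\tfrac\lambda2I,\qquad f_a(x^*)\le f_a(x^0).\tag{11}$$

*Moreover, for all $j\ge0$,*

$$\|y^j-x^*\|\le r\,2^{-2^j},\qquad\|\nabla f_a(y^j)\|\le\tfrac32\|\nabla^2f(x)\|\,r\,2^{-2^j}.\tag{12}$$

*Proof* Let $g=\nabla f_a(x)$ and $H=\nabla^2f(x)$. Since $H\succeq\lambda I$, we have $\|s\|\le\|s\|_H/\sqrt\lambda$. In particular, $\|s\|_H\le\rho$ implies $\|s\|\le r$. We first establish two facts on the ball $\|s\|_H\le\rho$:

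(i) the map $s\mapsto\nabla^2f(x+s)$ is $(K/\rho)$-Lipschitz when all norms are induced by $\|\cdot\|_H$;

(ii) $m_a(x,s)\le\langle g,s\rangle+\frac12\|s\|_H^2+\frac{K}{6\rho}\|s\|_H^3$.

For $p=2$, both follow from $L\lambda^{-3/2}=1/\rho$.

For $p=3$, let $P(s)=\langle g,s\rangle+\frac16D^3f(x)[s]^3$ be the odd part of the model. Each vector $s$ in (7) has $\|s\|_H\le\rho$. Applying (10) to $s$ and $-s$, and using (6), we get

$$|P(s)|\le\vartheta+\frac{\rho^2}2+\frac{\rho^2}{24}\le0.6\rho^2.$$

The polarization identity

$$\Big(\frac\rho3\Big)^3D^3f(x)[u_i,u_j,u_k]=\frac18\sum_{e\in\{-1,1\}^3}e_1e_2e_3\,P\Big(\frac\rho3(e_1u_i+e_2u_j+e_3u_k)\Big)$$

then gives $|D^3f(x)[u_i,u_j,u_k]|\le17/\rho$. Hence the $H$-norm of $D^3f(x)$ is at most $17n^{3/2}/\rho\le(K-1)/\rho$. By A1, the $H$-norm of $D^3f(x+s)-D^3f(x)$ is at most $Lr\lambda^{-3/2}=1/\rho$ on the ball, which proves (i). Fact (ii) follows because $L\|s\|^4\le\|s\|_H^4/\rho^2\le\|s\|_H^3/\rho$.

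Let $\ell=\rho/(4K)$ and $d=-H^{-1}g$. If $\|d\|_H\ge\ell$, then $s=\ell d/\|d\|_H$ is a trial step, and (ii) gives

$$m_a(x,s)\le-\ell\|d\|_H+\frac{\ell^2}2+\frac{\ell^2}{24}\le-\frac{\ell^2}3=-\vartheta.$$

This contradicts (10). Therefore $\|d\|_H<\ell$.

We now use the following case of the Newton–Kantorovich theorem [19, Theorem 12.6.2]. Suppose that the Jacobian of a map is the identity at the starting point and is $M$-Lipschitz within distance $1/M$ of it, and that the first Newton step has length at most $1/(4M)$. Then the iterates stay within distance $1/(2M)$ and converge to a zero, with error at most $2^{-2^j}/M$ after $j$ steps.

We apply this to the gradient of $f_a$ in $H$-orthonormal coordinates, with $M=K/\rho$. It gives a stationary point $x^*$ with $\|y^j-x^*\|_H\le\rho\,2^{-2^j}$, which implies the first bound in (12). By (i), $\frac12H\preceq\nabla^2f\preceq\frac32H$ on the $H$-ball of radius $1/(2M)$ around $x$. This yields the second bound in (12) and the Hessian bound in (11). It also shows that $f_a$ is convex on that ball, so $f_a(x^*)\le f_a(x)\le f_a(x^0)$. □

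It remains to show that flat outputs are rare. The following lemma is the central step.

**Lemma 3** *Assume A1 and A2. Let $B_0,\dots,B_k$ satisfy $B_t\sim\mathcal N(0,\varsigma_tI)$ with $\varsigma_t\le2\omega^2$, and*

$$B_{t+1}=(1-\kappa_t)B_t+\tau_t\zeta_{t+1},\qquad0\le t<k.\tag{13}$$

*Here $\zeta_{t+1}$ is standard Gaussian and independent of $B_0,\dots,B_t$, and the constants satisfy $\kappa_t\ge0$, $\sum_t\kappa_t\le1$, and $\tau_t\ge\tau/\sqrt2$. For $t=0,\dots,k$, let $x^{t+1}$ be the output of Algorithm 2.1 for $x^t$ and $f_{B_t}$, and put $G_t=f_{B_t}(x^t)-f_{B_t}(x^{t+1})$. Then*

$$\sum_{t=0}^k\mathbb E\,G_t\le2\Delta\qquad\text{and}\qquad\sum_{t=0}^{k-1}\mathbb P(x^{t+1}\text{ is flat})\le\frac{12\Delta}{\rho^2}.\tag{14}$$

*Proof* We may assume that $x^0=0$ and $f(0)=0$. Let $\mathbb E_t$ denote expectation conditional on $B_0,\dots,B_t$. These vectors determine $x^{t+1}$. Put $U_t=f_{B_t}(x^{t+1})$. By Lemma 1, $-\Gamma(B_t)\le U_t\le0$, so $U_t$ is integrable. Furthermore,

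$$\langle B_t,x^{t+1}\rangle=U_t-f_{2B_t}(x^{t+1})\le\Gamma(2B_t).\tag{15}$$

By (13),

$$0\le G_{t+1}=U_t-U_{t+1}+\kappa_t\langle B_t,x^{t+1}\rangle-\tau_t\langle\zeta_{t+1},x^{t+1}\rangle.$$

The last term has conditional mean zero. Together with (15), this gives

$$\mathbb E_tG_{t+1}\le U_t-\mathbb E_tU_{t+1}+\kappa_t\Gamma(2B_t).$$

We take expectations, sum over $t$, and add $G_0=-U_0$. Since $4\varsigma_t\le9\omega^2$, (9) yields

$$\sum_{t=0}^k\mathbb E\,G_t\le-\mathbb E\,U_k+\Delta\sum_t\kappa_t\le2\Delta.$$

For the second inequality, condition on $B_0,\dots,B_t$ and suppose that $x=x^{t+1}$ is flat. The vector $v$ is then fixed. Let $Z$ be the odd part of $m_{B_{t+1}}(x,\cdot)$ evaluated at $rv$. By (6),

$$\min_{\pm}m_{B_{t+1}}(x,\pm rv)\le-|Z|+\frac{\rho^2}2+\frac{\rho^2}6.$$

The variable $Z$ is a constant minus $r\tau_t\langle\zeta_{t+1},v\rangle$. It is therefore Gaussian, with standard deviation $r\tau_t\ge3\rho^2/\sqrt2\ge2\rho^2$. Whatever its mean, $|Z|<\rho^2$ has probability at most $1/\sqrt{2\pi}<1/2$.

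Thus, with conditional probability at least $1/2$, the next descent phase begins with a step whose model value is at most $-\rho^2/3\le-\vartheta$. This step is accepted, and later moves of the phase only decrease $f_{B_{t+1}}$. Hence $\mathbb E_tG_{t+1}\ge\rho^2/6$ whenever $x^{t+1}$ is flat. The second inequality in (14) now follows from the first. □

In what follows, probabilities and expectations refer both to $b$ and to the random choices of the algorithm.

**Theorem 1** *Under A1 and A2, with $\Theta$ given by (1), Algorithm 2.2 has the following properties.*

*(a) Whenever it returns a point, the conclusions of Lemma 2 hold for that point with $a=b$.*

*(b) It declares failure with probability at most $110\,\Theta N^{-(p-1)/(2p)}$.*

*(c) Its expected number of evaluations is at most*

$$E\stackrel{\rm def}{=}1+500K^2\,\Theta N^{(p+1)/(2p)},$$

*and its expected number of operations is $O(n^{p+1}(N+E))$.*

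*Proof* Part (a) holds because the last tilt is $b$.

For $0\le k\le N$, consider the sequence

$$B_t^{(k)}=b+\tau(\xi_{t+1}+\dots+\xi_k),\qquad0\le t\le k.$$

When $T=k$, these are the tilts used by the algorithm. We check that they satisfy the hypotheses of Lemma 3. Their variances are $\varsigma_t=\omega^2+(k-t)\tau^2$, which lie in $[\omega^2,(1+1/n)\omega^2]$. The cross-covariance of $B_i^{(k)}$ and $B_j^{(k)}$ is $\varsigma_{\max\{i,j\}}I$. Consequently,

$$B_{t+1}^{(k)}-\frac{\varsigma_{t+1}}{\varsigma_t}B_t^{(k)}$$

is uncorrelated with $B_0^{(k)},\dots,B_t^{(k)}$. Since all these vectors are jointly Gaussian, it is independent of them. Its covariance is $\tau^2(\varsigma_{t+1}/\varsigma_t)I$. Thus (13) holds with

$$\kappa_t=\frac{\tau^2}{\varsigma_t}\le\frac1N,\qquad\tau_t^2=\tau^2\frac{\varsigma_{t+1}}{\varsigma_t}\ge\frac{\tau^2}2.$$

We also have, by (5) and (6),

$$\frac\Delta{\rho^2}=\Delta L^{1/p}\Big(\frac3\tau\Big)^{(p+1)/p}\le3^{3/2}\,\Theta N^{(p+1)/(2p)}.\tag{16}$$

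By Lemmas 1 and 3, conditionally on any value of $T$, the expected number of evaluations is at most $1+2\Delta/\vartheta=1+96K^2\Delta/\rho^2\le E$. The operation count follows from Lemma 1 and the cost of Step 1. This proves (c).

To prove (b), fix $k<N$ and compare the two sequences

$$\big(B_0^{(k)},\dots,B_k^{(k)}\big)\qquad\text{and}\qquad\big(B_0^{(N)},\dots,B_k^{(N)}\big).$$

Each is obtained by the same formula from its last vector and from $\xi_1,\dots,\xi_k$, which are independent of that vector. The last vectors have laws $\mathcal N(0,\omega^2I)$ and $\mathcal N(0,\varsigma I)$, respectively, where $\omega^2\le\varsigma\le(1+1/n)\omega^2$. The ratio of the first density to the second is everywhere at most

$$(\varsigma/\omega^2)^{n/2}\le(1+1/n)^{n/2}\le\sqrt e.$$

Now $x^{k+1}$ is a deterministic function of the first $k+1$ tilts. Let $\bar x^1,\bar x^2,\dots$ be the points generated by the sequence $B^{(N)}$. Then

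$$\mathbb P(\text{failure})\le\frac{\sqrt e}N\sum_{k=0}^{N-1}\mathbb P(\bar x^{k+1}\text{ is flat})\le\frac{12\sqrt e\,\Delta}{N\rho^2},$$

by Lemma 3. Part (b) follows from (16). □

**Corollary 1** *Assume A1 and A2, let $0<\delta<1$, and take $N=\lceil(110\,\Theta/\delta)^{2p/(p-1)}\rceil$. Then Algorithm 2.2 succeeds with probability at least $1-\delta$, and its expected number of evaluations is bounded as in (2). Its expected number of operations is polynomial in $n$, $\Theta$, and $1/\delta$. After success, for any $0<\epsilon\le r/2$, a further $\lceil\log_2\log_2(r/\epsilon)\rceil$ Newton steps give a point within distance $\epsilon$ of a local minimizer of $f_b$ that satisfies (11).*

*Proof* Substitute the value of $N$ in Theorem 1 and use (12). □

Any upper bound on $\Delta$ may replace $\Delta$ in these statements. If none is available, one may run the algorithm with $N=1,2,4,\dots$ until it succeeds. By Theorem 1, this procedure terminates almost surely, and its output is always correct.

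## 4 A different rule for generating the tilts

The factor $\sqrt n$ in (1) comes from comparing Gaussian laws with different variances. If $b$ is known, for instance because it was added on purpose, the walk can be made stationary.

**Algorithm 4.1: Descent along a stationary sequence of tilts**

**Input.** The input of Algorithm 2.2 and the vector $b$. Set $\tau=\omega/\sqrt N$ and $c=\sqrt{1-1/N}$, compute (5), and evaluate at $x^0$.

**Step 1.** Draw $T$ and $\xi_1,\dots,\xi_T$ as in Algorithm 2.2. Set $B_T=b$, and $B_{t-1}=cB_t+\tau\xi_t$ for $t=T,\dots,1$.

**Step 2.** Execute Steps 2 and 3 of Algorithm 2.2 with the tilts $B_0,\dots,B_T$.

**Theorem 2** *Under A1 and A2, Theorem 1 and Corollary 1 hold for Algorithm 4.1 with $\Theta$ replaced by $\Delta L^{1/p}\omega^{-(p+1)/p}$. In particular, for $p=2$, the evaluation bound depends only on $\Delta$, $L$, $\omega$, and $\delta$.*

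*Proof* Given $T=k$, the tilts are centered and jointly Gaussian, with cross-covariances $\omega^2c^{|i-j|}I$. They therefore have the law of the first $k+1$ terms of the sequence defined by $\bar B_0\sim\mathcal N(0,\omega^2I)$ and $\bar B_{t+1}=c\bar B_t+\tau\zeta_{t+1}$.

Lemma 3 applies to $\bar B_0,\dots,\bar B_N$, because $\kappa_t=1-c\le1/N$ and $\tau_t=\tau$. So the probability of failure is at most $12\Delta/(N\rho^2)$, and the expected number of evaluations is at most $1+2\Delta/\vartheta$. Inequality (16) holds with the new values of $\tau$ and $\Theta$, which completes the proof. □

## 5 Consequences for regularization methods

### 5.1 The regularized subproblem

Consider a regularized Taylor model of order $d\ge2$ with a perturbed linear term,

$$\mathcal M(s)=\langle g-b,s\rangle+\sum_{j=2}^d\frac1{j!}A_j[s]^j+\frac\sigma{d+1}\|s\|_q^{d+1}.\tag{17}$$

After scaling $\mathcal M$, we may suppose that $\|g\|$, $\|A_j\|$, $\sigma$, and $\omega$ are at most one. The third-order subproblems of [6] have $d=3$, with $q=2$ or, in the large-scale experiments, $q=4$.

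**Corollary 2** *Let $\sigma>0$ and $0<\delta<1$, with the normalization above. Suppose that $d=3$ and $q=4$, or that $q=2$ and $d$ is fixed. There is a randomized algorithm whose expected number of operations is polynomial in $n$, $1/\sigma$, $1/\omega$, and $1/\delta$, and which has the following property. With probability at least $1-\delta$, it finds a point from which a nondegenerate local minimizer $s^*$ of (17), with $\mathcal M(s^*)\le\mathcal M(0)$, is computed at the rate (12).*

*Proof* Take $x^0=0$. First let $d=3$ and $q\in\{2,4\}$, and let $f$ be (17) with $b=0$. Assumption A1 holds with $p=3$ and $L=6\sigma$. Since $\|s\|_q^4\ge\|s\|^4/n$,

$$\Gamma(a)\le\max_{t\ge0}\Big\{(1+\|a\|)t+\frac{t^2}2+\frac{t^3}6-\frac{\sigma t^4}{4n}\Big\}\le7(2+\|a\|)^4\Big(\frac n\sigma\Big)^3.$$

Thus $\Delta=O(n^5/\sigma^3)$, and Corollary 1 applies.

Now let $q=2$, and allow constants to depend on $d$. Put $R=C\sqrt{n/\delta}/\sigma$, with $C$ large. Let $\beta$ be a fixed piecewise polynomial $C^3$ function equal to one on $[0,1]$ and to zero on $[2,\infty)$. Let $\psi(t)=\sigma t^{d+1}/(d+1)$ on $[0,2R]$, continued beyond $2R$ by its second-order Taylor polynomial. Define

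$$f(s)=\langle g,s\rangle+\beta(\|s\|/R)\sum_{j=2}^d\frac1{j!}A_j[s]^j+\psi(\|s\|).$$

The function $f_b$ can be evaluated from the coefficients of $\mathcal M$, and it equals $\mathcal M$ for $\|s\|\le R$. Its Hessian has Lipschitz constant $O(R^{d-2})$. Since $f(s)\ge\sigma\|s\|^2/(d+1)-\|s\|-O(R^d)$, the quantity $\Delta$ is polynomially bounded. We apply Corollary 1 with $p=2$ and failure probability $\delta/2$.

For $\|s\|\ge R$ and $C$ large enough,

$$\|\nabla f(s)\|\ge\sigma R^d-O(R^{d-1})>\sqrt{2n/\delta}.$$

By Markov's inequality, $\|b\|\le\sqrt{2n/\delta}$ with probability at least $1-\delta/2$. On this event, every stationary point of $f_b$ lies in the open ball on which $f_b=\mathcal M$. □

The point $s^*$ satisfies the two step conditions of [6] for (17), even with their inexactness parameter $\theta$ set to zero. No convexity, sparsity, or low-rank assumption is made, and the tensors $A_j$ are not perturbed.

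### 5.2 A perturbed problem on which adaptive regularization is slow

We now show that the perturbation alone does not make the algorithms $\mathrm{AR}_{p+1}$ and $\mathrm{AR}^{\rm UN}_{p+1}$ of [6] polynomial. We use three of their features.

1. Each iteration first tries the model with zero regularization parameter.
2. A trial step $s$ passes the step control if its predicted decrease is at most $\eta_1$ and $\|s\|_\infty\le\eta_2$.
3. A step that passes the control is accepted if and only if
$$f_b(x^k+s)\le f_b(x^k)-\alpha\|s\|_q^{p+1}.\tag{18}$$

We say that such an algorithm takes *exact Newton steps* if its subproblem solver returns the exact minimizer whenever the unregularized model is a strictly convex quadratic. Nothing else is required of the solver.

**Theorem 3** *Fix $p\in\{2,3\}$, $q\ge2$, $\alpha>0$, $\eta_1\ge1$, and $\eta_2\ge2$. There is $c>0$ with the following property. For every $n\ge2$ and $\omega=c/n$, there are $f\in C^\infty(\mathbb R^n)$ and $x^0$ that satisfy A1 and A2, with $L$ and $\Delta$ bounded by a polynomial in $n$, such that, with probability at least $0.9$, either algorithm of [6] with exact Newton steps produces*

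$$\|\nabla f_b(x^k)\|_\infty\ge\omega2^{-n}\qquad\text{for all }k\le2^{n/p}.$$

By Corollary 1, Algorithm 2.2 followed by Newton's method reaches this tolerance on the same problems at polynomial cost, with probability at least $0.9$.

*Proof* The first $n-1$ iterations will read the binary digits of one component of $b$. They lead to a region in which this component is almost cancelled. Throughout, $c$ is sufficiently small, depending only on $\alpha$ and $p$.

*Construction.* Write $m=n-1$, $x=(y,z)\in\mathbb R\times\mathbb R^m$, and $b=(b_y,b_z)$. Put $h_j=6\omega2^{-j}$ and $A=2+3^{p+1}\alpha$. For a word $\nu\in\{-1,1\}^j$ with $0\le j\le m$, define

$$z_\nu=(\nu,0,\dots,0)\in\mathbb R^m,\qquad a_\nu=-3\omega+\sum_{i=1}^j\nu_ih_i,$$

$$Q_\nu(y,z)=\tfrac12h_jy^2+a_\nu y+\tfrac12\|z-z_\nu\|^2.$$

Let $\chi:\mathbb R\to[0,1]$ be a fixed smooth function equal to zero on $(-\infty,-1]$ and to one on $[1,\infty)$. Set

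$$P_\nu=\begin{cases}A(m-j)+\chi(100ny)\,Q_{(\nu,1)}+(1-\chi(100ny))\,Q_{(\nu,-1)},&j<m,\\[2pt](a_\nu-2h_m)y+\frac12\|z-z_\nu\|^2,&j=m.\end{cases}$$

Let $\beta_\nu$ be a product of translates of fixed univariate smooth cutoffs with values in $[0,1]$. We choose it equal to one on

$$C_\nu=\{|y|\le3,\ \|z-z_\nu\|_\infty\le1/4\}$$

and supported in $\{|y|<4,\ \|z-z_\nu\|_\infty<1/2\}$. These supports are pairwise disjoint. Define

$$f(x)=\sum_\nu\beta_\nu(x)P_\nu(x)+\Big(1-\sum_\nu\beta_\nu(x)\Big)\frac{\|x\|^2}2,\qquad x^0=(1,0).$$

Every partial derivative of order $p+1$ is bounded by a polynomial in $n$, so A1 holds with polynomial $L$. On the support of $\beta_\nu$, we have $P_\nu\ge-60\omega$ and $\|x\|\le4\sqrt n$. Hence

$$\inf f_a\ge-60\omega-4\sqrt n\,\|a\|-\tfrac12\|a\|^2.\tag{19}$$

As $f(x^0)=O(n)$, it follows that $\Delta=O(n)$.

*The event.* Suppose that $|b_y|\le3\omega$, that $\|b\|\le5\omega\sqrt n$, and that

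$$|b_y-a_\nu|>\frac{h_j}{100n}\quad\text{for all }\nu\in\{-1,1\}^j\text{ with }\nu_1=1\text{ and }1\le j<m.\tag{20}$$

The first two conditions fail with probabilities at most $0.003$ and $0.04$. The intervals excluded by (20) have total length at most $0.06\,\omega$, and so probability at most $0.024$. All three conditions therefore hold with probability at least $0.9$.

*The first $m$ iterations.* We claim that, for $1\le j\le m$, there is a word $\nu$ of length $j$, with $\nu_1=1$, such that

$$x^j=(y_j,\ z_\nu+b_z),\qquad y_j=\frac{b_y-a_\nu}{h_j}\in[-1,1].\tag{21}$$

Let $j<m$. Assume (21) if $j\ge1$, and take the empty word and $y_0=1$ if $j=0$. Then $x^j$ is interior to $C_\nu$, and $|y_j|>1/(100n)$ by (20). Near $x^j$, the function $f$ equals $Q_{\nu'}$ plus a constant, where $\nu'=(\nu,\operatorname{sign}y_j)$.

The unregularized model is thus a strictly convex quadratic. Its minimizer is the point (21) for the word $\nu'$. The new coordinate lies in $[-1,1]$, since $y_1=b_y/(3\omega)$ and $y_{j+1}=2y_j-\operatorname{sign}y_j$ for $j\ge1$.

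The step satisfies $\|s\|_\infty\le2$ and $\|s\|_q\le\|s\|\le3$. Its predicted decrease is at most $6c+(1+5c)^2/2\le1$, so it passes the control. For small $c$, the values of $f_b$ at the old and new points are within one of $A(m-j)$ and $A(m-j-1)$, respectively. The actual decrease is therefore at least $A-2=3^{p+1}\alpha$, and the step is accepted. This proves the claim. The $z$-gradient also shows that $\|\nabla f_b(x^j)\|_\infty\ge1/2$ for $j<m$.

*The remaining iterations.* Let $\nu$ be the word of $x^m$. On $C_\nu$,

$$f_b(y,z)=\text{const}-\gamma y+\tfrac12\|z-z_\nu-b_z\|^2,\qquad\gamma=b_y-a_\nu+2h_m\in[h_m,3h_m].\tag{22}$$

We have $f_b(x^m)\le100c$, while (19) gives $\inf f_b\ge-100c$. By (18), every later accepted step has $\|s\|_\infty\le(200c/\alpha)^{1/(p+1)}\le1/8$.

Suppose that an iterate $x^k$, with $k\ge m$, lies in $C_\nu$ and has $|y|\le2$. By (22) and $f_b(x^k)\le f_b(x^m)$, it satisfies $\frac12\|z-z_\nu-b_z\|^2\le3\gamma$. For small $c$, this implies $\|z-z_\nu\|_\infty\le1/8$, and so $x^{k+1}\in C_\nu$.

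Hence the iterates stay in $C_\nu$ up to and including the first one with $|y|>2$. Up to that point, $\|\nabla f_b\|_\infty\ge h_m\ge\omega2^{-n}$. If there is no such iterate, we are done. Otherwise, let it be reached after $k$ steps from $x^m$, with $y$-components $t_1,\dots,t_k$. Then $\sum_i|t_i|\ge1$. Hölder's inequality, (18), and (22) give

$$k^{-p}\le\sum_{i=1}^k|t_i|^{p+1}\le\frac{4\gamma}\alpha\le\frac{144\,\omega}\alpha\,2^{-n}.$$

For $c\le\alpha/144$, we conclude that $k\ge2^{n/p}$. □

## 6 Conclusions

Under A1 and A2, a Gaussian perturbation of the linear term makes local minimization a polynomial problem in the smoothed sense. The tolerance enters the cost only through an additive double logarithm. This applies in particular to the quartic subproblems that dominate the running time in [6], with either of the norms used there. By Theorem 3, no bound polynomial in $n$ and $\log(1/\epsilon)$ holds for the algorithms of [6] under the same assumptions, so a change of algorithm was needed.

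The results have limitations. They concern minimizers of the perturbed function, at which the gradient of $f$ equals $b$, and so they do not conflict with the worst-case lower bounds of [9]. Corollary 2 concerns a single perturbed subproblem, not the dependent sequence of subproblems generated by an outer method. Operations are counted in exact real arithmetic. We do not claim that the exponents in (2) are optimal, and we have not tested the algorithms numerically.

The first inequality of Lemma 3 uses only that each phase is a descent that ends no higher than $x^0$. It is therefore natural to ask whether the approach extends to constrained problems, where strict complementarity must also be controlled.
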